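# Ritz singular values in a gap and the rate of convergence of the minimal residual method

Claude

*Autonomous unpublished manuscript*

We ask how the singular values of the Hessenberg matrices of the Arnoldi process can be placed in an interval that contains no singular value of the real nonsingular matrix $A$. To each singular value of the rectangular Hessenberg matrix in such a gap we attach an explicit arc. We prove that the total length of these arcs is at most the arcsine of the current residual ratio of the minimal residual method, plus the sum of the principal angles between the left and right singular subspaces of $A$ above the gap. This bound cannot be improved. For normal matrices the second term vanishes and the arcs are disjoint. These two conditions describe exactly which values in one gap, and which residual ratios, can occur together for a normal matrix.

**Keywords:** GMRES, Arnoldi process, Ritz singular values, principal angles, normal matrices

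**AMS subject classification:** 65F10, 65F15, 15A42

## 1. Introduction

This paper is concerned with the location of the singular values of the Hessenberg matrices that underlie the minimal residual method (MR, or GMRES [14]) and the orthogonal residual method (OR, or FOM [13]).

Sadok [15] called the singular values of the square Hessenberg matrix the Ritz singular values, and those of the rectangular one the Ritz adjacent singular values. He expressed the rates of convergence of the two methods in terms of them. He also observed that at termination they are singular values of $A$ if $A$ is normal, and that this can fail otherwise.

It is natural to ask what happens before termination. For a symmetric matrix, an interval free of eigenvalues contains at most one Ritz value [18, chapter III]. What is the corresponding rule for Ritz singular values in an interval free of singular values of $A$?

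One might expect no rule at all. The Ritz values of a general matrix can be prescribed at every step [4], and unitary matrices already produce every MR convergence curve [7]. The positive results known to us are of three kinds.

- Novati and Russo [11] and Novati [10] study the approximation of the dominant singular values of ill-posed problems. The residual bound of [11, proposition 9] involves Arnoldi vectors that have not yet been computed.
- The two off-diagonal blocks of a normal matrix have the same Frobenius norm (see [2]). Mirsky's theorem [17] then shows that the Ritz singular values are within Euclidean distance $\sqrt2\,h_{k+1,k}$ of $k$ singular values of $A$, where $h_{k+1,k}$ is the last subdiagonal entry. This estimate is absolute, and says little in the parts of the spectrum that are small compared with $h_{k+1,k}$.
- For Hermitian matrices, Drmač [3] bounds the relative error of each Ritz value by means of the angle between a subspace and its image; see also [16].

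We show that all the Ritz adjacent singular values in a gap have to share a single angle. This angle is the sum of a term given by the progress of the MR method at the current step and a term that vanishes for normal matrices. Neither the step number, nor the order of $A$, nor $\|A\|$ appears in the inequality. For the class of normal matrices we obtain a complete answer to the question, one gap at a time. To our knowledge these results are new.

Section 2 fixes the notation. In section 3 we prove an inequality for an arbitrary subspace and its image. In section 4 we apply it to Krylov subspaces, show that it is sharp, and count the values that are far from the singular values of $A$. Section 5 treats normal matrices.

All matrices are real and the arithmetic is exact. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the 2-norm, the Frobenius norm and the sum of the singular values. The notation $X\succeq Y$ means that $X-Y$ is positive semidefinite, and $t_+=\max(t,0)$.

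## 2. Definitions and preliminaries

Let $A\in\mathbb R^{n\times n}$ be nonsingular, with singular values $\sigma_1\geqslant\dots\geqslant\sigma_n$. Put $G=A^{\mathrm T}A$ and $\kappa(A)=\sigma_1/\sigma_n$. Let $r_0\neq0$ be the initial residual and $m$ the degree of its minimal polynomial with respect to $A$. When we deal with Krylov subspaces we assume that $1\leqslant k<m$.

Let $Q_k=[q_1,\dots,q_k]$ be the Arnoldi basis of $\mathcal K_k=\mathrm{span}\{r_0,\dots,A^{k-1}r_0\}$, and define
$$H_k=Q_k^{\mathrm T}AQ_k,\qquad AQ_k=Q_{k+1}\overline H_k .$$
The *Ritz singular values* $\alpha_1^{(k)}\geqslant\dots\geqslant\alpha_k^{(k)}$ are the singular values of $H_k$. The *Ritz adjacent singular values* $\beta_1^{(k)}\geqslant\dots\geqslant\beta_k^{(k)}$ are those of $\overline H_k$; their squares are the eigenvalues of $Q_k^{\mathrm T}GQ_k$. Whenever the indices make sense, interlacing gives
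$$\sigma_n\leqslant\beta_i^{(k)}\leqslant\sigma_1,\qquad \beta_{i+1}^{(k)}\leqslant\beta_i^{(k-1)},\qquad \beta_{i+1}^{(k)}\leqslant\alpha_i^{(k)}\leqslant\beta_i^{(k)}. \tag{2.1}$$

The residuals $r_k^{\mathrm{MR}}$ and $r_k^{\mathrm{OR}}$ belong to $r_0+A\mathcal K_k$ and are orthogonal to $A\mathcal K_k$ and $\mathcal K_k$, respectively. By [15, theorem 7] there is an angle $\omega_k\in(0,\pi/2]$ such that
$$\sin\omega_k=\frac{\|r_k^{\mathrm{MR}}\|}{\|r_{k-1}^{\mathrm{MR}}\|},\qquad \cos\omega_k=\prod_{i=1}^k\frac{\alpha_i^{(k)}}{\beta_i^{(k)}}, \tag{2.2}$$
and $\cos\omega_k=\|r_k^{\mathrm{MR}}\|/\|r_k^{\mathrm{OR}}\|$ when the OR iterate exists.

For two subspaces of the same dimension, $\Theta(\mathcal X,\mathcal Y)$ denotes the sum of their principal angles. The spaces $\mathcal K_k$ and $A\mathcal K_k$ are hyperplanes of $\mathcal K_{k+1}$, with unit normals $q_{k+1}$ and $\hat r_k=r_k^{\mathrm{MR}}/\|r_k^{\mathrm{MR}}\|$. Hence they have only one nonzero principal angle. Its cosine is $|\det H_k|/\det(\overline H_k^{\mathrm T}\overline H_k)^{1/2}$, and we recover the known relations (see [5])
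$$\Theta(\mathcal K_k,A\mathcal K_k)=\omega_k,\qquad |q_{k+1}^{\mathrm T}\hat r_k|=\cos\omega_k. \tag{2.3}$$

A *gap* of $A$ is an interval $(a,b)$, with $0<a<b$, that contains no singular value of $A$. Let $\mathcal U$ and $\mathcal V$ be spanned by the left and the right singular vectors that belong to the singular values $\geqslant b$. We set
$$\delta=\Theta(\mathcal U,\mathcal V).$$
If $A$ is normal, then $\delta=0$.

For $\beta\in(a,b)$ define the angles $0<\varphi(\beta)<\psi(\beta)<\pi/2$ by
$$\tan\varphi(\beta)=\sqrt{\frac{\beta^2-a^2}{b^2-\beta^2}},\qquad \tan\psi(\beta)=\frac ba\tan\varphi(\beta).$$
We call the open interval $(\varphi(\beta),\psi(\beta))$ the *arc* of $\beta$, and denote its length by $\gamma(\beta)$. The definition is equivalent to
$$a\cos\varphi=\beta\cos\psi,\qquad b\sin\varphi=\beta\sin\psi. \tag{2.4}$$
Thus a vector that is stretched by $\mathrm{diag}(a,b)$ by the factor $\beta$ is turned through the angle $\gamma(\beta)$. From (2.4) we get
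$$\beta^2=a^2\cos^2\varphi+b^2\sin^2\varphi,\qquad \cos\gamma(\beta)=\frac{\beta^2+ab}{(a+b)\beta}. \tag{2.5}$$

## 3. Basic theory

We shall deform a subspace $\mathcal X$ into $G^{1/2}\mathcal X$ and bound from below the speed at which it turns towards $\mathcal V$. The difficulty is that a value in the gap may come from a vector with small components on very distant singular vectors. The following lemma deals with this.

### 3.1. A trace norm inequality

**Lemma 1.** Let $T$ be a symmetric matrix with eigenvalues $\theta_1,\dots,\theta_k$. If the $k\times k$ matrices $F_+$ and $F_-$ satisfy $F_\pm^{\mathrm T}F_\pm\succeq I\pm T$, then
$$\|F_+F_-^{\mathrm T}\|_1\geqslant\sum_{j=1}^k\sqrt{(1-\theta_j^2)_+}.$$

*Proof.* For $t>0$, let $N(t)$ be the number of singular values of $F_+F_-^{\mathrm T}$ greater than $t$. Put
$$F=\begin{pmatrix}F_+&0\\0&F_-\end{pmatrix},\qquad J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad X=\begin{pmatrix}tJ&F^{\mathrm T}\\F&-I\end{pmatrix}.$$
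The Schur complement of $tJ$ in $X$ is $-I-t^{-1}FJF^{\mathrm T}$. The eigenvalues of $FJF^{\mathrm T}$ are the singular values of $F_+F_-^{\mathrm T}$ and their negatives. Hence $X$ has $k+N(t)$ positive eigenvalues. The same is then true of the Schur complement of $-I$, which is
$$tJ+F^{\mathrm T}F\succeq\begin{pmatrix}I+T&tI\\tI&I-T\end{pmatrix}.$$
The matrix on the right has the eigenvalues $1\pm(\theta_j^2+t^2)^{1/2}$. Therefore $N(t)\geqslant\#\{j:1-\theta_j^2>t^2\}$, and it remains to integrate over $t>0$. □

### 3.2. The inclination of a subspace

In this subsection $\mathcal V$ is any subspace of $\mathbb R^n$ and $P$ is the orthogonal projector onto it. Let $\mathcal X$ have dimension $k$. An orthonormal basis $Y=[y_1,\dots,y_k]$ of $\mathcal X$ is called *adapted* if $Y^{\mathrm T}PY=\mathrm{diag}(\sin^2\xi_i)$ with $\xi_i\in[0,\pi/2]$. We call the $\xi_i$ the *inclinations* of $\mathcal X$ and put
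$$\Phi_{\mathcal V}(\mathcal X)=\xi_1+\dots+\xi_k .$$

With $S=\mathrm{diag}(\sin\xi_i)$ and $C=\mathrm{diag}(\cos\xi_i)$ we can write
$$PY=Y_+S,\qquad (I-P)Y=Y_-C .$$
Here the column $y_i^+$ of $Y_+$ is a unit vector of $\mathcal V$ if $\sin\xi_i\ne0$, and is zero otherwise. The columns $y_i^-\in\mathcal V^\perp$ of $Y_-$ are defined in the same way. The nonzero columns of $[Y_-,Y_+]$ are orthonormal.

An index $i$ is *interior* if $0<\xi_i<\pi/2$, and $\sum'$ denotes summation over the interior indices. For these we set $z_i=\cos\xi_i\,y_i^+-\sin\xi_i\,y_i^-$. The vectors $z_i$ are orthonormal and orthogonal to $\mathcal X$, and
$$(P-\sin^2\xi_i\,I)\,y_i=\sin\xi_i\cos\xi_i\,z_i. \tag{3.1}$$

**Lemma 2.** Let $M(\tau)$ be nonsingular and real analytic in a neighborhood of $[0,1]$. Put $B=M'M^{-1}$ and $\mathcal X_\tau=M(\tau)\mathcal X$. Then $\Phi_{\mathcal V}(\mathcal X_\tau)$ is continuous, and for all but finitely many $\tau\in[0,1]$ there is an adapted basis of $\mathcal X_\tau$ such that
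$$\frac{d}{d\tau}\Phi_{\mathcal V}(\mathcal X_\tau)={\sum_i}'\,z_i^{\mathrm T}By_i .$$

*Proof.* The Gram–Schmidt process gives an analytic orthonormal basis of $\mathcal X_\tau$. By Rellich's theorem [8, chapter II, section 6], a symmetric matrix that depends analytically on a real parameter has analytic eigenvalues and analytic orthonormal eigenvectors. So there is an analytic adapted basis $y_i(\tau)$.

Each function $p_i=y_i^{\mathrm T}Py_i=\sin^2\xi_i$ is either identically $0$, or identically $1$, or takes these two values at finitely many points of $[0,1]$. In the first two cases $\xi_i$ is constant.

Consider a point where $0<p_i<1$. Writing $y_i=Mx_i$ with $x_i(\tau)\in\mathcal X$, we see that $y_i'-By_i\in\mathcal X_\tau$. Since $y_i^{\mathrm T}y_i'=0$ and $z_i\perp\mathcal X_\tau$, relation (3.1) gives
$$p_i'=2(y_i')^{\mathrm T}(P-p_iI)y_i=2\sin\xi_i\cos\xi_i\;z_i^{\mathrm T}By_i .$$
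Hence $\xi_i'=z_i^{\mathrm T}By_i$. □

The next lemma is a triangle inequality. When all the dimensions are equal it follows from a theorem of Qiu, Zhang and Li [12]; see also [9]. We include a proof because our dimensions differ.

**Lemma 3.** If $\dim\mathcal Y=\dim\mathcal X$ and $\dim\mathcal U=\dim\mathcal V$, then
$$|\Phi_{\mathcal U}(\mathcal Y)-\Phi_{\mathcal V}(\mathcal X)|\leqslant\Theta(\mathcal X,\mathcal Y)+\Theta(\mathcal U,\mathcal V).$$

*Proof.* A plane rotation through the angle $\vartheta$ has the form $e^B$, where $B=\vartheta(wv^{\mathrm T}-vw^{\mathrm T})$ and $v,w$ are orthonormal. For $M(\tau)=e^{\tau B}$ the derivative in lemma 2 is
$$\vartheta\,w^{\mathrm T}\Big({\sum_i}'(z_iy_i^{\mathrm T}-y_iz_i^{\mathrm T})\Big)v .$$
The matrix in parentheses has norm at most 1, so the rotation changes $\Phi_{\mathcal V}$ by at most $|\vartheta|$. The same holds if $\mathcal V$ is rotated, because $\Phi_{W\mathcal V}(\mathcal X)=\Phi_{\mathcal V}(W^{\mathrm T}\mathcal X)$ for orthogonal $W$. Finally, a subspace is carried onto any other of the same dimension by plane rotations through their principal angles. □

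**Lemma 4.** Let $B$ be symmetric and commute with $P$. Suppose that $B\succeq\lambda_+I$ on $\mathcal V$ and $B\preceq\lambda_-I$ on $\mathcal V^\perp$, where $\lambda_-<\lambda_+$. If $Y$ is an adapted basis and $\theta_1,\dots,\theta_k$ are the eigenvalues of $T=Y^{\mathrm T}BY$, then
$${\sum_i}'\,z_i^{\mathrm T}By_i\geqslant\sum_{j=1}^k\sqrt{\big((\theta_j-\lambda_-)(\lambda_+-\theta_j)\big)_+}.$$

*Proof.* Since $z_i^{\mathrm T}y_i=0$, we may shift and scale $B$ so that $\lambda_\pm=\pm1$. The matrices $E_\pm=Y_\pm^{\mathrm T}(I\pm B)Y_\pm$ are positive semidefinite. As $I+B\preceq0$ on $\mathcal V^\perp$, we have
$$I+T=SE_+S+CY_-^{\mathrm T}(I+B)Y_-C\preceq SE_+S,$$
and similarly $I-T\preceq CE_-C$.

Let $e_i$ be the $i$th diagonal entry of $E_++E_-$. Lemma 1, with $F_+=E_+^{1/2}S$ and $F_-=E_-^{1/2}C$, gives
$$\sum_j\sqrt{(1-\theta_j^2)_+}\leqslant\big\|E_+^{1/2}(SC)^{1/2}\big\|_F\,\big\|(SC)^{1/2}E_-^{1/2}\big\|_F\leqslant\frac12{\sum_i}'e_i\sin\xi_i\cos\xi_i .$$
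For an interior index we have $e_i\geqslant4$, and consequently
$$z_i^{\mathrm T}By_i=(e_i-2)\sin\xi_i\cos\xi_i\geqslant\tfrac12e_i\sin\xi_i\cos\xi_i .$$
The result follows by summation. □

### 3.3. A subspace and its image

**Theorem 1.** Let $A$ be nonsingular and let $(a,b)$ be a gap of $A$. Let $Q$ be an orthonormal basis of any $k$-dimensional subspace $\mathcal X$, and let $\beta_1,\dots,\beta_k$ be the singular values of $AQ$. Then
$$\sum_{a<\beta_i<b}\gamma(\beta_i)\leqslant\Theta(\mathcal X,A\mathcal X)+\delta .$$

*Proof.* Let $\mathcal U$ and $\mathcal V$ be the singular subspaces defined in section 2. For $t>0$ and $\tau\in[0,1]$ put
$$d_\tau(t)=1-\tau+\tau t,\qquad g_\tau(t)=\frac{t-1}{2d_\tau(t)} .$$
Then
$$g_\tau(t)-g_\tau(s)=\frac{t-s}{2d_\tau(t)d_\tau(s)}, \tag{3.2}$$
so $g_\tau$ is increasing.

We apply lemma 2 with $M(\tau)=d_\tau(G)^{1/2}$, for which $B=g_\tau(G)$. This matrix satisfies the assumptions of lemma 4 with $\lambda_-=g_\tau(a^2)$ and $\lambda_+=g_\tau(b^2)$. The eigenvalues of its compression to $\mathcal X_\tau$ are those of the pencil
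$$\big(Q^{\mathrm T}MBMQ,\;Q^{\mathrm T}M^2Q\big)=\big(\tfrac12(Q^{\mathrm T}GQ-I),\;d_\tau(Q^{\mathrm T}GQ)\big),$$
namely the numbers $g_\tau(\beta_i^2)$. By lemmas 2 and 4 and by (3.2), we have for all but finitely many $\tau$
$$\frac{d}{d\tau}\Phi_{\mathcal V}(\mathcal X_\tau)\geqslant\sum_{a<\beta_i<b}\frac{\sqrt{(\beta_i^2-a^2)(b^2-\beta_i^2)}}{2d_\tau(\beta_i^2)\sqrt{d_\tau(a^2)d_\tau(b^2)}}. \tag{3.3}$$

Let $\rho(\tau)=(d_\tau(b^2)/d_\tau(a^2))^{1/2}$, so that $\rho'/\rho=g_\tau(b^2)-g_\tau(a^2)$. With $\varphi_i=\varphi(\beta_i)$, relations (2.5) and (3.2) give
$$\frac d{d\tau}\arctan(\rho\tan\varphi_i)=\frac{b^2-a^2}{2d_\tau(a^2)d_\tau(b^2)}\cdot\frac{\sqrt{d_\tau(a^2)d_\tau(b^2)}\,\sin\varphi_i\cos\varphi_i}{d_\tau(\beta_i^2)} .$$
This is exactly the $i$th term in (3.3). Since $\rho(0)=1$ and $\rho(1)=b/a$, we conclude that
$$\Phi_{\mathcal V}(G^{1/2}\mathcal X)-\Phi_{\mathcal V}(\mathcal X)\geqslant\sum_{a<\beta_i<b}\big(\psi(\beta_i)-\varphi(\beta_i)\big).$$

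The orthogonal factor of the polar decomposition $A=WG^{1/2}$ maps $\mathcal V$ onto $\mathcal U$. Hence $\Phi_{\mathcal V}(G^{1/2}\mathcal X)=\Phi_{\mathcal U}(A\mathcal X)$, and lemma 3 ends the proof. □

## 4. The values in a gap and the rate of convergence

For a general subspace, $\Theta(\mathcal X,A\mathcal X)$ can be as large as $k\pi/2$. For a Krylov subspace it consists of one angle, and theorem 1 together with (2.2), (2.3) and (2.5) yields our main inequality.

**Theorem 2.** For every nonsingular $A$, every gap $(a,b)$ of $A$ and every $k<m$,
$$\Gamma_k\equiv\sum_{a<\beta_i^{(k)}<b}\arccos\frac{(\beta_i^{(k)})^2+ab}{(a+b)\beta_i^{(k)}}\;\leqslant\;\arcsin\frac{\|r_k^{\mathrm{MR}}\|}{\|r_{k-1}^{\mathrm{MR}}\|}+\delta. \tag{4.1}$$
In particular, if $\Gamma_k\geqslant\delta$, then
$$\|r_k^{\mathrm{MR}}\|\geqslant\sin(\Gamma_k-\delta)\,\|r_{k-1}^{\mathrm{MR}}\|,\qquad \|r_k^{\mathrm{MR}}\|\leqslant\cos(\Gamma_k-\delta)\,\|r_k^{\mathrm{OR}}\|,$$
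the second inequality holding whenever the OR iterate exists.

Thus, when $\delta$ is small, a crowded gap forces a plateau of the MR method and a peak of the OR method. The following example shows that (4.1) is sharp for every choice of the values in the gap.

**Example 1.** Let $\beta_1,\dots,\beta_k\in(a,b)$ be arbitrary, and put $\varphi_i=\varphi(\beta_i)$, $\gamma_i=\gamma(\beta_i)$. Let $A_0$ be the block diagonal matrix of order $2k$ with the blocks
$$\begin{pmatrix}\cos\gamma_i&\sin\gamma_i\\-\sin\gamma_i&\cos\gamma_i\end{pmatrix}\begin{pmatrix}a&0\\0&b\end{pmatrix}.$$
For this matrix $\delta=\sum\gamma_i$. Let $y_i$ have the entries $\cos\varphi_i,\sin\varphi_i$ in the $i$th block and zeros elsewhere. By (2.4), $A_0y_i=\beta_iy_i$.

Choose a unit vector $y_{k+1}$ orthogonal to $y_1,\dots,y_k$. Let $W_i$ be the rotation through a small angle $\eta>0$ in the plane of $y_i$ and $y_{i+1}$. Take $A=W_1\cdots W_kA_0$ and $r_0=y_1$. Then
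$$Ay_i-\beta_i\sin\eta\;y_{i+1}\in\mathrm{span}\{y_1,\dots,y_i\},$$
so the $y_i$ are the Arnoldi vectors. The singular values of $A$ are $a$ and $b$, and the Ritz adjacent singular values at step $k$ are $\beta_1,\dots,\beta_k$. As $\eta\to0$, the right-hand side of (4.1) tends to $\sum\gamma_i$, which is the left-hand side.

We now count the values that are not close to a singular value of $A$. Put
$$\varepsilon_i=\min_j\big|\ln(\beta_i^{(k)}/\sigma_j)\big|,\qquad \nu(A)=\sum_{\sigma_j>\sigma_{j+1}}\delta_j\ln\frac{\sigma_j}{\sigma_{j+1}},$$
where $\delta_j$ is the value of $\delta$ for the gap $(\sigma_{j+1},\sigma_j)$. The number $\nu(A)$ vanishes if and only if $A^{\mathrm T}A$ and $AA^{\mathrm T}$ have the same spectral projectors, that is, if and only if $A$ is normal.

**Theorem 3.** Let $A$ be nonsingular, $k<m$ and $\varepsilon>0$.

1. If $(a,b)$ is a gap, the interval $[ae^{\varepsilon},be^{-\varepsilon}]$ contains at most $(\omega_k+\delta)/\tanh\varepsilon$ Ritz adjacent singular values, and at most $1+(\omega_k+\delta)/\tanh\varepsilon$ Ritz singular values.
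2. We have
$$\sum_{i=1}^k\varepsilon_i\tanh\varepsilon_i\leqslant\tfrac12\big(\omega_k\ln\kappa(A)+\nu(A)\big).$$
3. If $A$ is normal, then $\varepsilon_i\geqslant\varepsilon$ for at most $\pi\ln\kappa(A)/(4\varepsilon\tanh\varepsilon)$ indices $i$.

*Proof.* 1. For $\beta\in(a,b)$ let $x=|\ln(\beta/\sqrt{ab})|$ and $d=\min\{\ln(\beta/a),\ln(b/\beta)\}$, so that $x+d=\frac12\ln(b/a)$. By (2.5),
$$\cos\gamma(\beta)=\frac{\cosh x}{\cosh(x+d)}\leqslant\frac1{\cosh d}.$$
Hence $\gamma(\beta)\geqslant\sin\gamma(\beta)\geqslant\tanh d$, and the first count follows from theorem 2. By (2.1), the numbers of $\alpha_i^{(k)}$ and of $\beta_i^{(k)}$ in an interval differ by at most one.

2. If $\varepsilon_i>0$, then $\beta_i^{(k)}$ lies in a gap $(\sigma_{j+1},\sigma_j)$. There $\varepsilon_i\leqslant\frac12\ln(\sigma_j/\sigma_{j+1})$ and $\tanh\varepsilon_i\leqslant\gamma(\beta_i^{(k)})$. By theorem 2 this gap contributes at most $\frac12(\omega_k+\delta_j)\ln(\sigma_j/\sigma_{j+1})$ to the sum. We add these contributions.

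3. This follows from part 2, since $\nu(A)=0$ and $\omega_k\leqslant\pi/2$. □

**Remarks.**

1. At termination $\mathcal K_m$ is invariant, and theorem 1 gives $\Gamma_m\leqslant\delta$. This limits the phenomenon of [15, example 4], where a final Ritz singular value is not a singular value of $A$.
2. For normal $A$, both sides of (4.1) can be computed from $\overline H_k$. Every interval $(a,b)$ for which (4.1) fails must contain a singular value of $A$.
3. Theorem 3 does not say which singular values of $A$ are approximated. In particular, it does not assert that $\beta_k^{(k)}$ is close to $\sigma_n$.

## 5. Normal case

For a normal matrix, theorem 2 says that the arcs in any gap have total length at most $\omega_k$. We show that there is one more restriction, and then that there is no other.

### 5.1. Separation

**Theorem 4.** Let $A$ be normal and nonsingular, and let $(a,b)$ be a gap. Put $\mu(t)=a^2+b^2-a^2b^2/t$. Then, for $1\leqslant i<k<m$,
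$$(\beta_i^{(k)})^2\geqslant\mu\big((\beta_i^{(k-1)})^2\big)\geqslant\mu\big((\beta_{i+1}^{(k)})^2\big). \tag{5.1}$$
The arcs of the values $\beta_i^{(k)}$ that lie in $(a,b)$ are pairwise disjoint. In particular, these values are simple.

*Proof.* We have $(G-a^2I)(G-b^2I)\succeq0$, and normality gives $x^{\mathrm T}G^2x=\|A^2x\|^2$. Therefore
$$\frac{\|A^2x\|^2}{\|Ax\|^2}\geqslant\mu\Big(\frac{\|Ax\|^2}{\|x\|^2}\Big)\quad\text{for }x\neq0 .$$
There is an $i$-dimensional subspace $\mathcal S\subset\mathcal K_{k-1}$ on which $\|Ax\|\geqslant\beta_i^{(k-1)}\|x\|$. Since $\mu$ is increasing, the Rayleigh quotient of $G$ is at least $\mu((\beta_i^{(k-1)})^2)$ on $A\mathcal S\subset\mathcal K_k$. The Courant–Fischer theorem gives the first inequality of (5.1), and (2.1) gives the second.

For $\beta\in(a,b)$, relations (2.4) and (2.5) show that
$$\mu(\beta^2)=a^2\cos^2\psi(\beta)+b^2\sin^2\psi(\beta).$$
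If $\beta_i^{(k)}$ and $\beta_{i+1}^{(k)}$ both lie in the gap, (5.1) therefore implies $\varphi(\beta_i^{(k)})\geqslant\psi(\beta_{i+1}^{(k)})$. □

**Remarks.**

1. By (5.1), as long as $\beta_i^{(k)}$ stays in the gap, each step multiplies $\tan\varphi(\beta_i^{(k)})$ by at least $b/a$.
2. Suppose that $a$ and $b$ are the only singular values and that $\mathcal K_k$ is the graph of a linear map from $\mathcal V^\perp$ to $\mathcal V$. This map has displacement rank one, and in this special case the separation follows from Beckermann and Townsend [1, theorem 2.1]. Gérard and Kappeler [6] combine a shift with the max–min principle in a similar way to separate the eigenvalues of a Lax operator.

### 5.2. The converse

We first construct two subspaces with prescribed inclinations and a prescribed angle.

**Lemma 5.** Let
$$0<\varphi_k<\psi_k\leqslant\varphi_{k-1}<\dots\leqslant\varphi_1<\psi_1<\pi/2,\qquad \Gamma=\sum_{i=1}^k(\psi_i-\varphi_i)\leqslant\omega\leqslant\pi/2 .$$
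Let $\mathcal V$ be the second summand of $\mathbb R^{k+1}\oplus\mathbb R^{k+1}$. There exist $k$-dimensional subspaces $\mathcal X$ and $\mathcal Y$, with inclinations $\varphi_i$ and $\psi_i$ respectively, whose only nonzero principal angle is $\omega$.

*Proof.* Choose
$$x_0\in[\psi_1,\pi/2],\qquad x_j\in[\psi_{j+1},\varphi_j]\quad(1\leqslant j<k),\qquad x_k\in[0,\varphi_k]. \tag{5.2}$$
The numbers $p_j=\sin^2x_j$ are distinct. Put $\Lambda=\mathrm{diag}(p_0,\dots,p_k)$ and
$$f(p)=\prod_{i=1}^k(p-\sin^2\varphi_i),\qquad g(p)=\prod_{i=1}^k(p-\sin^2\psi_i),\qquad \Omega(p)=\prod_{j=0}^k(p-p_j).$$
For a polynomial $R$ of degree at most $k$, Lagrange's formula shows that $\sum_jR(p_j)/\Omega'(p_j)$ is the coefficient of $p^k$ in $R$. The zeros of $f$, and also those of $g$, weakly interlace those of $\Omega$. Hence
$$u_j=\sqrt{f(p_j)/\Omega'(p_j)},\qquad v_j=\sqrt{g(p_j)/\Omega'(p_j)}$$
are the entries of two real unit vectors $u$ and $v$.

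The compression of $\Lambda$ to $u^\perp$ has the characteristic polynomial $u^{\mathrm T}\mathrm{adj}(pI-\Lambda)u=f(p)$. For $v^\perp$ we obtain $g(p)$. The isometry
$$E=\begin{pmatrix}(I-\Lambda)^{1/2}\\ \Lambda^{1/2}\end{pmatrix}$$
satisfies $E^{\mathrm T}PE=\Lambda$. So $\mathcal X=E(u^\perp)$ and $\mathcal Y=E(v^\perp)$ have the required inclinations. They have at most one nonzero principal angle, with cosine
$$c=u^{\mathrm T}v=\sum_{j=0}^k\frac{\sqrt{f(p_j)g(p_j)}}{|\Omega'(p_j)|}.$$

The function $c$ is continuous on the connected set (5.2). It vanishes when $x_0=\psi_1$ and $x_j=\varphi_j$ for $j\geqslant1$. It is therefore enough to find a point of this set where $c\geqslant\cos\Gamma$. Consider
$$F(x)=\prod_{i=1}^k\sin(x-\varphi_i)\sin(x+\psi_i),$$
which satisfies $F(x)F(-x)=f(\sin^2x)\,g(\sin^2x)$.

On $[\psi_{j+1},\varphi_j]$ both $(-1)^jF(x)$ and $(-1)^jF(-x)$ are nonnegative. The first vanishes at the right endpoint and the second at the left endpoint. So we can choose $x_j$ with $F(x_j)=F(-x_j)$. Since $F$ has period $\pi$, the same equality holds for $x_0=\pi/2$ and $x_k=0$.

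The even part of $F$ has the form $R(\sin^2x)$, with $R$ of degree at most $k$. The coefficients of $e^{2\mathrm ikx}$ in $F(\pm x)$ and in $\sin^{2k}x$ are $(-1/4)^ke^{\pm\mathrm i\Gamma}$ and $(-1/4)^k$. Hence the coefficient of $p^k$ in $R$ is $\cos\Gamma$. At the chosen points $f(p_j)g(p_j)=R(p_j)^2$, and consequently
$$c=\sum_j\frac{|R(p_j)|}{|\Omega'(p_j)|}\geqslant\sum_j\frac{R(p_j)}{\Omega'(p_j)}=\cos\Gamma .\qquad\square$$

**Theorem 5.** Let $0<a<\beta_l\leqslant\dots\leqslant\beta_1<b$, with $l\geqslant1$, and let $0<s\leqslant1$. The following statements are equivalent.

1. There exist a nonsingular normal matrix $A$ with the gap $(a,b)$, a vector $r_0$ and a step $k<m$ such that the Ritz adjacent singular values in $(a,b)$ are exactly $\beta_1,\dots,\beta_l$, and $\|r_k^{\mathrm{MR}}\|=s\,\|r_{k-1}^{\mathrm{MR}}\|$.
2. The arcs of $\beta_1,\dots,\beta_l$ are pairwise disjoint, and their total length is at most $\arcsin s$.

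When they hold, one can take $k=l$ and a matrix of order $2l+2$ whose only singular values are $a$ and $b$.

*Proof.* Statement 1 implies statement 2 by theorems 2 and 4.

Conversely, apply lemma 5 with $k=l$, $\varphi_i=\varphi(\beta_i)$, $\psi_i=\psi(\beta_i)$ and $\omega=\arcsin s$. The resulting subspaces $\mathcal X$ and $\mathcal Y$ have adapted bases
$$y_i=\cos\varphi_i\,y_i^-+\sin\varphi_i\,y_i^+,\qquad w_i=\cos\psi_i\,w_i^-+\sin\psi_i\,w_i^+ .$$
Choose orthogonal maps $Z_-$ and $Z_+$ of the two summands such that $Z_\pm y_i^\pm=w_i^\pm$. The matrix $A=aZ_-\oplus bZ_+$ is normal, and (2.4) gives $Ay_i=\beta_iw_i$. Thus $A\mathcal X=\mathcal Y$, and the restriction of $A$ to $\mathcal X$ has the singular values $\beta_i$.

We claim that $\mathcal X$ contains no nonzero invariant subspace of $A$. Otherwise $\mathcal X+\mathrm i\mathcal X$ would contain an eigenvector. Since $a\neq b$, its real and imaginary parts would lie in one of the two summands. But $\mathcal X$ meets each summand only in $0$, because $0<\varphi_i<\pi/2$.

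Now let $\mathcal X_j=\{x:x,Ax,\dots,A^jx\in\mathcal X\}$. We have $A^j\mathcal X_{j-1}\subset\mathcal Y$, and $\mathcal X\cap\mathcal Y$ is a hyperplane of $\mathcal Y$. Hence $\dim\mathcal X_j\geqslant\dim\mathcal X_{j-1}-1$, and $\mathcal X_{k-1}$ contains a vector $r_0\neq0$. The vectors $r_0,\dots,A^{k-1}r_0$ lie in $\mathcal X$. They are independent, since otherwise they would span an invariant subspace. Therefore $\mathcal X=\mathcal K_k$. Finally $k<m$ because $\mathcal Y\neq\mathcal X$, and $\omega_k=\omega$ by (2.3). □

**Example 2.** Consider normal matrices with no singular value in $(1,2)$. We have $\tan\varphi(1.9)/\tan\varphi(1.1)\approx9.43$, which lies between $2^3$ and $2^4$. So at most four Ritz adjacent singular values lie in $[1.1,1.9]$, whatever $n$, $k$ and $r_0$ may be, and four can occur.

The values $\sqrt{8/5}$ and $\sqrt{5/2}$ have the arcs $(\arctan\frac12,\frac\pi4)$ and $(\frac\pi4,\arctan2)$. Either one alone is compatible with the residual ratio $s$ if and only if $s\geqslant1/\sqrt{10}$. The two together are compatible with it if and only if $s\geqslant3/5$.

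Theorem 5 concerns one gap, and we do not describe the joint behavior in several gaps. The next example shows, however, that any number of gaps can be almost filled at the same step.

**Example 3.** Fix $\rho>1$ and an integer $N\geqslant1$. For a large integer $L$ put $k=2NL$, and let $Z$ be the cyclic shift of order $k+1$. With $e$ the first coordinate vector of $\mathbb R^{k+1}$, take
$$A=\bigoplus_{j=0}^N\rho^jZ,\qquad r_0=\bigoplus_{j=0}^N\rho^{-Lj^2}e .$$
The vectors $r_0,\dots,A^kr_0$ are mutually orthogonal. Hence $\omega_k=\pi/2$, and the Ritz adjacent singular values are the ratios $\|A^{i+1}r_0\|/\|A^ir_0\|$ for $0\leqslant i<k$, where
$$\|A^ir_0\|^2=\sum_{j=0}^N\rho^{2(ij-Lj^2)} .$$

Fix $0\leqslant j<N$ and an integer $l$, and take $i=(2j+1)L+l$. As $L\to\infty$, the terms with indices $j$ and $j+1$ dominate, and the squared ratio tends to $\rho^{2j}(1+\rho^{2l+2})/(1+\rho^{2l})$. In the gap $(\rho^j,\rho^{j+1})$ the limiting value has the arc $(\arctan\rho^l,\arctan\rho^{l+1})$. These arcs have total length $\pi/2$. Thus (4.1) tends to an equality in all $N$ gaps at once.

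Now let $\rho=e^{4\varepsilon}$ with $0<\varepsilon\leqslant1/20$. Suppose that the closure of the arc of $\beta$, in one of these gaps $(a,b)$, lies in $(\pi/6,\pi/3)$. Then (2.4) and the weighted arithmetic–geometric mean inequality give
$$\frac{\beta^2}{a^2}=\cos^2\varphi+\rho^2\sin^2\varphi>e^{2\varepsilon},\qquad \frac{b^2}{\beta^2}=\sin^2\psi+\rho^2\cos^2\psi>e^{2\varepsilon}.$$
Each gap has at least $\ln3/(4\varepsilon)-2\geqslant1/(6\varepsilon)$ limiting arcs of this kind, and $N=\ln\kappa(A)/(4\varepsilon)$. For large $L$ we therefore have $\varepsilon_i>\varepsilon$ for at least $\ln\kappa(A)/(24\varepsilon^2)$ indices. So the order $\varepsilon^{-2}\ln\kappa(A)$ in part 3 of theorem 3 cannot be improved.

### 5.3. The residual of the approximate singular triplets

The singular value decomposition of $\overline H_k$ gives orthonormal bases $v_1,\dots,v_k$ of $\mathcal K_k$ and $u_1,\dots,u_k$ of $A\mathcal K_k$ with $Av_i=\beta_i^{(k)}u_i$. The remaining residuals $A^{\mathrm T}u_i-\beta_i^{(k)}v_i$ are those estimated in [11]. For a normal matrix the two methods determine their total size exactly, without any product by $A^{\mathrm T}$.

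**Theorem 6.** If $A$ is normal and nonsingular, $k<m$, and the $k$th OR iterate exists, then
$$\sum_{i=1}^k\big\|A^{\mathrm T}u_i-\beta_i^{(k)}v_i\big\|^2=\frac{\|Ar_k^{\mathrm{OR}}\|^2}{\|r_k^{\mathrm{OR}}\|^2}-\frac{\|Ar_k^{\mathrm{MR}}\|^2}{\|r_k^{\mathrm{MR}}\|^2}\leqslant(\sigma_1^2-\sigma_n^2)\frac{\|r_k^{\mathrm{MR}}\|}{\|r_{k-1}^{\mathrm{MR}}\|}.$$
If the OR iterate does not exist, the same holds with $q_{k+1}$ in place of $r_k^{\mathrm{OR}}$.

*Proof.* By normality, the $i$th term of the sum equals
$$\|A^{\mathrm T}u_i\|^2-(\beta_i^{(k)})^2=u_i^{\mathrm T}Gu_i-v_i^{\mathrm T}Gv_i .$$
Both $v_1,\dots,v_k,q_{k+1}$ and $u_1,\dots,u_k,\hat r_k$ are orthonormal bases of $\mathcal K_{k+1}$. Computing the trace of the compression of $G$ in these two bases, we find that the sum is
$$q_{k+1}^{\mathrm T}Gq_{k+1}-\hat r_k^{\mathrm T}G\hat r_k .$$
This proves the equality, since $r_k^{\mathrm{OR}}$ is a nonzero multiple of $q_{k+1}$. By (2.3), the nonzero eigenvalues of $q_{k+1}q_{k+1}^{\mathrm T}-\hat r_k\hat r_k^{\mathrm T}$ are $\pm\sin\omega_k$, and the inequality follows. □
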